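# A Short Proof of Indexability in Locally Correlated Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gori and Khounsari [2026] show that every Gittins-index policy is optimal for Bayesian search over a payoff landscape with stationary independent increments. Their theorem assumes that regions are sampled by fixed local protocols, and that expected discounted absolute payoffs are bounded and have vanishing tails, uniformly over policies. Their proof imports an index theorem for bounded open bandits and extends it by truncation and perturbation. We give a direct proof under the same assumptions that uses no index theorem. Each search opportunity is replaced by an equivalent random outside option, and the expected maximum of these options bounds the value of search from above. The same bound, applied to the descendants of the opportunity with the highest index, shows that index policies attain it.

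## 1 Introduction

This paper asks how much bandit theory is needed to prove that locally correlated search is indexable. In the model of Gori and Khounsari [2026], a decision maker repeatedly chooses a known alternative, a gap between two known alternatives, or the unexplored frontier. The landscape has stationary independent increments, a fixed protocol selects the point sampled within a region, and discounted payoffs satisfy a policy-uniform summability and tail condition. Their Theorem 1 states that indices are then finite and that always choosing a maximal index is optimal. We prove that theorem with its hypotheses and its treatment of posterior beliefs unchanged. In particular, payoffs may be unbounded and ties may be broken in any measurable way.

The difficulty comes from branching. Exploring a gap produces several new opportunities, so its index already involves an optimal choice among them. Evaluating one opportunity thus appears to require the theorem one is trying to prove. With finitely many types of opportunity, or a tree of finite depth, induction breaks the circle. Here there may be a continuum of types, and the branching need never end.

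We break the circle by using only an *upper bound* on the value of the descendants. The argument has three parts.

1. The value of a collection of opportunities is convex in an outside option $q$. It therefore equals $\mathbb E\max\{q,\Gamma\}$ for a random variable $\Gamma$ that never exceeds the index.
2. The expected maximum of independent such variables, one per opportunity, bounds the value of any collection.
3. Apply this bound to the descendants of the opportunity with the highest index. The result says that the bound today is at most that opportunity's reward plus the discounted bound tomorrow. Iterating shows that an index policy earns the bound.

The original proof has four components that this one omits: the bounded-reward theorem of Wu and Zhou [2013], the truncation of rewards, the proof that truncated values and indices converge, and the perturbation that handles ties. The three lemmas that replace them use only backward induction, elementary convexity, and the usual integration theorems. They never reorder a policy or construct a stopping rule that attains the index.

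### 1.1 Literature review

The index theorem for independent arms is presented in Gittins [1979]. Well-known proofs use a retirement option (Whittle [1980]), an interchange of activations (Varaiya et al. [1985]), or prevailing charges (Weber [1992]). Whittle [1981] allows new arms to arrive. He derives the value of the index policy and checks that it solves the dynamic programming equation. Weiss [1988] treats branching bandits with finitely many types, and Tsitsiklis [1994] gives a short induction on the number of states that extends to them. These finite-type results do not cover the present model. Keller and Oldale [2003] adapt the retirement method to correlated search on a tree, and Fershtman and Pavan [2023] prove index optimality for an expanding consideration set. Wu and Zhou [2013] allow uncountably many types. The only earlier proof of Theorem 1 that we know is that of Gori and Khounsari [2026], which rests on this last result.

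Our first two lemmas adapt known ideas, and we prove them in full. The upper bound is the integral of Whittle [1980]. Brown and Smith [2013] show that it bounds the value of a bandit superprocess, which is the content of Lemma 2; see also Hadfield-Menell and Russell [2015]. The random variables of Lemma 1 are discounted counterparts of the capped or surrogate values in Kleinberg et al. [2016], Scully and Doval [2024], and Chawla et al. [2024].

Closest to our argument are Scully and Terenin [2025] and Zhang [2026]. The former recast Whittle's proof for a fixed family of Markov chains in terms of an expected maximum of surrogate values. The latter proves index optimality for undiscounted search on a tree, defining capped values backward from its terminal nodes. The step that we have not found in earlier work is Lemma 3. It uses the superprocess bound a second time, on the descendants of a single arm, to prove that the bound is attained. This is why no terminal nodes are needed.

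## 2 The Model of Locally Correlated Search

This section restates the model and main theorem of Gori and Khounsari [2026].

### 2.1 Search Environment

The set of locations $\mathcal X$ is $\mathbb R_+$ or $\mathbb N_0$. Payoffs are given by a jointly measurable real process $(\Psi_x)_{x\in\mathcal X}$. The decision maker (DM) knows its law and its initial value $\Psi_0=\bar y_0$.

**Assumption 1.** *Whenever $x_0<\dots<x_n$, the variables $\Psi_{x_i}-\Psi_{x_{i-1}}$, $1\le i\le n$, are independent.*

**Assumption 2.** *For $x<x'$, the law of $\Psi_{x'}-\Psi_x$ depends only on $x'-x$.*

A *state* $S$ is the finite set of location–payoff pairs seen so far. The initial state is $\{(0,\bar y_0)\}$. The observed pair with the largest location, $(x^r,y^r)$, is the *frontier*. A *gap* is an interval $(x_L,x_R)$ between consecutive observed locations that contains a point of $\mathcal X$. We write $\ell$ for its length and $y_L,y_R$ for its endpoint payoffs.

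### 2.2 Granularity Constraint and Beliefs

At each date $t=0,1,\dots$, the DM selects an observed location, a gap, or the frontier. An *admissible policy* $\Sigma$ makes this choice as a measurable function of the history. The choice leads to a location $x_t$, whose payoff $y_t$ is observed.

**Assumption 3.** *There are fixed Markov kernels $\sigma^{\mathrm g}$ and $\sigma^{\mathrm f}$ such that:*

- *selecting a gap gives $x_t=x_L+\Delta$, where $\Delta\in(0,\ell)\cap\mathcal X$ has law $\sigma^{\mathrm g}(\cdot\mid\ell,y_L,y_R)$;*
- *selecting the frontier gives $x_t=x^r+\Delta$, where $\Delta\in(0,\infty)\cap\mathcal X$ has law $\sigma^{\mathrm f}(\cdot\mid y^r)$;*
- *selecting an observed location $x$ gives $x_t=x$.*

*Each draw uses fresh randomness that, given the kernel's arguments, is independent of the unresolved landscape.*

At state $S$, the payoff at a new location $x$ follows the conditional law of $\Psi_x$ given the values recorded in $S$. Conditional laws are determined only up to null sets, while the index is evaluated at individual states. As in Gori and Khounsari [2026, Appendix A], we therefore fix Borel versions that depend only on local data. Step 1 of the proof shows that these exist. The symbol $\mathbb E^\Sigma_S$ refers to the search generated from $S$ by these posteriors, the protocols, and $\Sigma$.[^1]

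[^1]: On $\mathbb N_0$, splitting over the countably many location sequences shows that this agrees with reading payoffs off a landscape drawn in advance. On $\mathbb R_+$, some convention is unavoidable. Altering $\Psi$ at one continuously distributed random point preserves Assumptions 1 and 2 but can change what an adaptive searcher sees. The convention is used only to obtain property (B) in Section 2.4, so the proof applies to any formalization with that property.

### 2.3 Flow Payoffs and the Search Objective

Fix a measurable function $u$, a cost $c\ge0$, and a discount factor $\delta\in(0,1)$. The period payoff is $r_t=u(y_t,1)$ at a previously observed location and $r_t=u(y_t,0)-c$ at a new one. The value of search is

$$V(S)=\sup_\Sigma\ \mathbb E_S^\Sigma\sum_{t\ge0}\delta^t r_t .$$

A state is *reachable* if it can arise from the initial state in finitely many periods.

**Assumption 4.** *At each reachable $S$, the quantities*

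$$\eta_T(S)\equiv\sup_\Sigma\ \mathbb E_S^\Sigma\sum_{t\ge T}\delta^t|r_t|$$

*satisfy $\eta_0(S)<\infty$ and $\lim_{T\to\infty}\eta_T(S)=0$.*

### 2.4 Indexability and Optimal Search

**Arms.** Each available action is described by an *arm*. This is $\mathsf S(y)$ for an observed location with payoff $y$, $\mathsf G(\ell,y_L,y_R)$ for a gap, and $\mathsf F(y^r)$ for the frontier. A *portfolio* is a nonempty finite multiset of arms, and $\mathbf M(S)$ is the portfolio available at $S$. An arm is reachable if it belongs to $\mathbf M(S)$ for some reachable $S$.

Activating an arm $z$ replaces it by a portfolio $D(z)$ of *descendants*. If an experiment has displacement $\Delta$ and reveals $y'$, the replacements are

$$\begin{aligned}
\mathsf S(y)&\ \longrightarrow\ \{\mathsf S(y)\},\\
\mathsf G(\ell,y_L,y_R)&\ \longrightarrow\ \{\mathsf S(y'),\ \mathsf G(\Delta,y_L,y'),\ \mathsf G(\ell-\Delta,y',y_R)\},\\
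\mathsf F(y)&\ \longrightarrow\ \{\mathsf S(y'),\ \mathsf G(\Delta,y,y'),\ \mathsf F(y')\},
\end{aligned}$$

where intervals with no interior location are dropped. Activating $z\in m$ thus turns the portfolio $m$ into

$$m^z\equiv(m\ominus\{z\})\uplus D(z).$$

Here $\ominus$ deletes one copy and $\uplus$ adds multisets. Step 1 of the proof verifies the open bandit property:

> **(B)** Given the history and the activated arm $z$, the expected period payoff $R(z)$ and the law of $D(z)$ are measurable functions of $z$ alone.

**The index.** A *plan* for a portfolio $m$ is a policy $\pi$ that activates only arms of $m$ and their successive descendants, together with a stopping time $\tau\in\{0,1,\dots,\infty\}$. Both depend only on the history of these arms, so either $\tau\equiv0$ or $\tau\ge1$. Writing $Z_t$ for the arm activated at date $t$, set

$$N_{\pi,\tau}=\mathbb E^\pi_m\sum_{t<\tau}\delta^tR(Z_t),\qquad L_{\pi,\tau}=\mathbb E^\pi_m\sum_{t<\tau}\delta^t,\qquad I(m)=\sup_{\pi,\ \tau\ge1}\frac{N_{\pi,\tau}}{L_{\pi,\tau}} .$$

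The Gittins index of an arm is $I(z)\equiv I(\{z\})$.

**Theorem 1** (Gori and Khounsari [2026])**.** *Suppose that Assumptions 1–4 hold. Then every reachable arm has a finite index. Every admissible policy that, at each history, activates an available arm of maximal index is optimal.*

Appendix A contains the whole proof. It establishes optimality from every reachable state, including the initial one.

## 3 Random Outside Options and the Role of Granularity

The proof has a simple economic reading. Suppose that the DM may retire at any time on a constant flow $q$. Whatever $q$ is, owning an arm $z$ is worth exactly as much as receiving one free offer of a random flow $\Gamma_z$. This offer never exceeds $I(z)$.

Now keep an arm $z$ of maximal index, and replace every other arm by its offer. The best of these offers is an outside option no larger than $I(z)$. It is therefore optimal to activate $z$ whichever offers are made, and the DM loses nothing by acting before she sees them.

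The granularity constraint matters at this last point, because activating $z$ must mean the same experiment for every outside option. If the DM could choose where to sample within a gap, her preferred location could depend on the offers. Example 1 of Gori and Khounsari [2026] exhibits this dependence on the outside option.

## Appendix A Indexability

**Retirement values.** The three lemmas concern any system of arms satisfying (B). They apply to a class $\mathcal M$ of portfolios that is closed under taking subportfolios and, almost surely, under activation, and on which

$$C(m)\equiv\sup_\pi\ \mathbb E_m^\pi\sum_{t\ge0}\delta^t|R(Z_t)|<\infty. \tag{1}$$

Measurability is understood relative to $\mathcal M$. For $m\in\mathcal M$ and $q\in\mathbb R$, the normalized value with the option of retiring on the flow $q$ is

$$v(m,q)\equiv\sup_{\pi,\tau}\ \mathbb E_m^\pi\Big[(1-\delta)\sum_{t<\tau}\delta^tR(Z_t)+\delta^\tau q\Big]
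=q+(1-\delta)\sup_{\pi,\tau}\big(N_{\pi,\tau}-qL_{\pi,\tau}\big), \tag{2}$$

where $\delta^\infty=0$. It is finite by (1), and it is at least $q$ because $\tau\equiv0$ is allowed.

Let $v_n$ be the same supremum restricted to $\tau\le n$. Each date offers finitely many choices, so backward induction shows that $v_n$ is measurable, is attained by a measurably chosen plan, and satisfies $v_0(m,q)=q$ and

$$v_{n+1}(m,q)=\max\Big\{q,\ \max_{z\in m}\big[(1-\delta)R(z)+\delta\,\mathbb E\,v_n(m^z,q)\big]\Big\}. \tag{3}$$

By (1) and dominated convergence, the payoff of $(\pi,\tau\wedge n)$ tends to that of $(\pi,\tau)$. Hence $v_n\uparrow v$. By monotone convergence, (3) holds with $v$ on both sides. We call this the Bellman equation.

**Lemma 1** (Random outside options)**.** *For each $m\in\mathcal M$, the index $I(m)$ is finite. There is a random variable $\Gamma_m\in[-\infty,I(m)]$, with law measurable in $m$, such that*

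$$v(m,q)=\mathbb E\max\{q,\Gamma_m\}\qquad\text{for all }q\in\mathbb R. \tag{4}$$

*Moreover, if $\{z\}\in\mathcal M$, then*

$$v(\{z\},q)=(1-\delta)R(z)+\delta\,\mathbb E\,v(D(z),q)\qquad\text{for all }q\le I(z). \tag{5}$$

*Proof.* A plan with $\tau\ge1$ has $L_{\pi,\tau}\ge1$, so $|I(m)|\le C(m)$. By (2),

$$v(m,q)>q\iff q<I(m).$$

In particular, $I$ is measurable.

The function $v(m,\cdot)$ is a supremum of affine functions with slopes $\mathbb E\,\delta^\tau\in[0,1]$. It is therefore convex, nondecreasing, and 1-Lipschitz. Its right derivative $F_m$ is nondecreasing, right-continuous, $[0,1]$-valued, and equal to $1$ on $[I(m),\infty)$. Thus $F_m$ is the distribution function of a random variable $\Gamma_m\in[-\infty,I(m)]$. As a limit of difference quotients, $F_m(p)$ is measurable in $(m,p)$. For $q\le I(m)$,

$$\mathbb E\max\{q,\Gamma_m\}=I(m)-\int_q^{I(m)}F_m(p)\,dp=v(m,q),$$

since $v(m,I(m))=I(m)$. For $q>I(m)$, both sides of (4) equal $q$.

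If $q<I(z)$, then $v(\{z\},q)>q$, so the Bellman equation reduces to (5). Both sides of (5) are Lipschitz in $q$, so it also holds at $q=I(z)$. □

Write $\Gamma_z$ for $\Gamma_{\{z\}}$, and define

$$U(m,q)\equiv\mathbb E\max\Big\{q,\ \max_{z\in m}\Gamma_z\Big\},$$

with one draw for each copy of an arm. Throughout, the variables $\Gamma$ attached to disjoint parts of a portfolio are independent. Those attached to idle parts are also independent of the descendants of the activated arm. All integrands in the next two proofs are at least $q$, so Tonelli's theorem allows any order of integration.

**Lemma 2** (Upper bound)**.** *If $m\in\mathcal M$ is split into portfolios as $m=m_1\uplus\dots\uplus m_k$, then for every $q\in\mathbb R$,*

$$v(m,q)\le\mathbb E\max\{q,\Gamma_{m_1},\dots,\Gamma_{m_k}\}.$$

*In particular, $v(m,q)\le U(m,q)$.*

*Proof.* We prove the bound for $v_n$ by induction on $n$, for all portfolios and splittings at once. The right side is at least $q$. This covers $n=0$ and the first term in (3).

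For the remaining terms, take $z\in m$, say $z\in m_1$. Put $Y=\max\{q,\Gamma_{m_2},\dots,\Gamma_{m_k}\}$. Since $m^z=m_1^z\uplus m_2\uplus\dots\uplus m_k$,

$$\begin{aligned}
(1-\delta)R(z)+\delta\,\mathbb E\,v_n(m^z,q)
&\le(1-\delta)R(z)+\delta\,\mathbb E\,v(m_1^z,Y)&&\text{by induction and (4)}\\
&\le\mathbb E\,v(m_1,Y)&&\text{by the Bellman equation}\\
&=\mathbb E\max\{Y,\Gamma_{m_1}\}&&\text{by (4).}
\end{aligned}$$

By (3), the bound holds for $v_{n+1}$. Now let $n\to\infty$. □

**Lemma 3** (Activating a maximal index)**.** *If $z$ has maximal index among the arms of $m\in\mathcal M$, and $q\le I(z)$, then*

$$U(m,q)\le(1-\delta)R(z)+\delta\,\mathbb E\,U(m^z,q).$$

*Proof.* Let $Y$ be the maximum of $q$ and the variables $\Gamma_w$ for $w\in m\ominus\{z\}$. Since $\Gamma_w\le I(w)\le I(z)$, we have $q\le Y\le I(z)$. Therefore

$$\begin{aligned}
U(m,q)&=\mathbb E\,v(\{z\},Y)&&\text{by (4)}\\
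&=(1-\delta)R(z)+\delta\,\mathbb E\,v(D(z),Y)&&\text{by (5)}\\
&\le(1-\delta)R(z)+\delta\,\mathbb E\,U(D(z),Y)&&\text{by Lemma 2 for }D(z)\\
&=(1-\delta)R(z)+\delta\,\mathbb E\,U(m^z,q)&&\text{by the definitions of }U\text{ and }Y.\qquad\square
\end{aligned}$$

**Proof of Theorem 1.** We proceed in three steps.

*Step 1: the search problem satisfies (B) and (1).*

Knowing the payoffs at the observed locations amounts to knowing the increments between consecutive ones. Let $x=x_L+d$ lie in a gap of length $\ell$. By Assumption 1, the increments $\Psi_x-\Psi_{x_L}$ and $\Psi_{x_R}-\Psi_x$ and the observed increments outside the gap are mutually independent. By Assumption 2, the laws of the first two depend only on $(d,\ell)$. The posterior of $\Psi_x-y_L$ is therefore the law of $\Psi_d-\Psi_0$ given $\Psi_\ell-\Psi_0=y_R-y_L$. Likewise, the posterior of $\Psi_{x^r+d}-y^r$ is the law of $\Psi_d-\Psi_0$.

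These laws have versions that are jointly Borel in their parameters.[^2] With Assumption 3, it follows that, given the history, the outcome $(\Delta,y')$ of an experiment has a law that is a measurable function of the activated arm $z$. The period payoff and $D(z)$ are measurable functions of $(z,\Delta,y')$, and they are deterministic for an arm $\mathsf S(y)$. Idle arms do not change. This proves (B). By Assumption 4, $R$ is finite on reachable arms.

[^2]: Joint measurability of $\Psi$ and Fubini's theorem make the law of $(\Psi_\ell-\Psi_0,\Psi_d-\Psi_0)$ a Borel kernel in $(d,\ell)$. Any Borel probability kernel $\kappa(da,db\mid\theta)$ on standard Borel spaces factors as $\kappa_1(da\mid\theta)\,\kappa_2(db\mid\theta,a)$ with $\kappa_1,\kappa_2$ Borel (Bertsekas and Shreve [1978, Section 7.4]).

Let $\mathcal M$ consist of all subportfolios $m$ of the portfolios $\mathbf M(S)$ with $S$ reachable. This class has the required closure properties. A policy for $m$ can be run from $S$ by leaving the other arms idle, and $\mathbb E|R(Z_t)|\le\mathbb E|r_t|$ by conditional Jensen's inequality. Hence $C(m)\le\eta_0(S)<\infty$, which is (1). Lemma 1 now shows that every reachable arm has a finite index.

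*Step 2: comparison with an index policy.*

Fix a reachable state $S$. Let $m_t$ be the portfolio at date $t$, so that $m_0=\mathbf M(S)$, and set $q=u(\bar y_0,1)$. Along any admissible policy $\Sigma'$, iterating the Bellman equation and using $v\ge q$ gives

$$v(m_0,q)\ge(1-\delta)\,\mathbb E_S^{\Sigma'}\sum_{t<T}\delta^tr_t+\delta^Tq .$$

Letting $T\to\infty$ and taking the supremum over $\Sigma'$ yields $(1-\delta)V(S)\le v(m_0,q)$.

Now let $\Sigma$ be any admissible policy that always activates an arm $Z_t$ of maximal index. Every $m_t$ contains the arm $\mathsf S(\bar y_0)$, whose index is $q$. Thus $q\le I(Z_t)$, and Lemma 3 applies at every date. Using Lemma 2 once and Lemma 3 $T$ times,

$$(1-\delta)V(S)\ \le\ U(m_0,q)\ \le\ (1-\delta)\,\mathbb E_S^\Sigma\sum_{t<T}\delta^tr_t+\delta^T\,\mathbb E_S^\Sigma\,U(m_T,q). \tag{6}$$

*Step 3: the remainder.*

We have

$$U(m_T,q)\le I(Z_T)\le\frac{v(m_T,0)}{1-\delta}.$$

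The first inequality holds because $q$ and all $\Gamma_w$, $w\in m_T$, are at most $I(Z_T)$. For the second, a plan for $\{Z_T\}$ with $\tau\ge1$ is also a plan for $m_T$. By (2), it satisfies $N_{\pi,\tau}/L_{\pi,\tau}\le\max\{N_{\pi,\tau},0\}\le v(m_T,0)/(1-\delta)$.

Consider the policy that follows $\Sigma$ for $T$ periods, then follows a plan attaining $v_n(m_T,0)$, and selects the origin once that plan stops. Its payoffs from date $T$ onward show that

$$\delta^T\,\mathbb E_S^\Sigma\,v_n(m_T,0)\le(1-\delta)\,\eta_T(S).$$

By monotone convergence, the same bound holds for $v$. The last term of (6) is therefore at most $\eta_T(S)$, which tends to zero by Assumption 4. Letting $T\to\infty$ in (6) gives

$$V(S)\le\mathbb E_S^\Sigma\sum_{t\ge0}\delta^tr_t ,$$

so $\Sigma$ is optimal. □
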